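# Four Units per Site: Minimax Estimation of Natural Direct and Indirect Effects with a Random-Intercept Logistic Mediator and No Outcome Model

Claude

*Autonomous unpublished manuscript*

**Abstract**
Randomizing within sites does not by itself remove site-level confounding of the mediator-outcome relationship. The ratio-of-mediator-probability weight that would remove it depends on a site effect that a small site cannot reveal. I determine how accurately natural direct and indirect effects can be estimated from $J$ sites of fixed size $m$ with no model for a bounded outcome. The identification assumptions are imposed only given the site. The mediator is binary and follows a logistic model with a parametric covariate score and a site intercept of unknown distribution. The covariates are independent of the site effects, and the score has a density bounded below over the target population. The minimax rate is then $(\log J/J)^{1/2}$ for $m=2$, $(\log\log J/J)^{1/2}$ for $m=3$, and $J^{-1/2}$ for $m\ge4$. A weight built from the mediator values of at most three site-mates attains these rates, accommodates post-treatment covariates, and yields confidence intervals. If each treatment condition has its own bounded site intercept, the rate becomes $J^{-\omega_*/2+o(1)}$ for every $m\ge3$, where $\omega_*<1$ is an explicit ratio of elliptic integrals. If the link is probit, no polynomial rate is attainable at any fixed site size.

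**Key Words**: Divided differences; Incidental parameters; Mediation; Minimax rate; Multi-site trial; Unmeasured confounding; Weighting.

## 1. Introduction

Experiments that ask how an intervention works are often run in many small groups. Suppose that applicants in each neighborhood are assigned by lottery to Head Start, and we ask whether the program prevents kindergarten retention by improving attention. Neighborhoods differ in ways that nobody records. These differences can affect attention, retention, and how much attention matters for retention. The lottery protects the total effect from them. It does not protect the decomposition of that effect into natural direct and indirect parts (Pearl, 2001; Robins & Greenland, 1992).

Hong (2010) obtained this decomposition without an outcome model, by weighting each experimental unit with a ratio of mediator probabilities. She extended the weight to post-treatment covariates, and she suggested that a multi-site design would make the required assumptions more credible by adjusting for neighborhood-level confounders. To act on that suggestion one needs mediator probabilities specific to each neighborhood. With a handful of children per neighborhood these cannot be estimated consistently, however many neighborhoods are sampled. Whether the two benefits, adjustment for the site and freedom from an outcome model, can be had together in small sites is therefore a separate question.

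I answer it for a binary mediator that follows a multilevel regression model with a continuous covariate score and site effects independent of the covariates. The site effects may act on the outcome in any way. There are three findings.

First, with a logistic link and one intercept per site, both benefits are available. Four units per site are necessary and sufficient for the parametric rate. Sites of three and two lose factors of exactly $(\log\log J)^{1/2}$ and $(\log J)^{1/2}$. The estimator needs no knowledge of the distribution of the intercepts, while the lower bounds hold even when that distribution is known to be normal.

Second, if the treatment effect on the mediator's log-odds also varies across sites, within known bounds, the loss is a power of $J$. I find the exact exponent. It is the same for every fixed site size of three or more.

Third, with a probit link, the worst-case error cannot be bounded by any negative power of $J$. The last two findings concern models without post-treatment covariates.

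Section 2 sets out the notation. Section 3 states the assumptions and reviews earlier work. Section 4 presents the new weight, the theorems, and the analytic procedure. Section 5 discusses their scope. The proofs are in the appendices.

## 2. Natural Direct and Indirect Effects in a Multi-Site Trial: An Illustrative Application

### 2·1 Notation

There are $J$ sites with $m\ge2$ children each. The site size $m$ is fixed and $J$ grows. For a generic child, $A$ indicates assignment to Head Start, $Z\in\{0,1\}$ indicates high attention, and $Y\in[0,1]$ is the outcome. I write $Z(a)$ and $Y(a,z)$ for the potential mediator and outcome. There is no interference, and we observe $Z=Z(A)$ and $Y=Y(A,Z)$. Subscripts on these variables label children within a site. Let $\Lambda(t)=e^t/(1+e^t)$. The letters $c$ and $C$ denote positive constants that do not depend on $J$ and may change from line to line.

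### 2·2 Natural Direct Effects and Natural Indirect Effects

Let $\theta=E\{Y(1,Z(0))\}$. In the example, $\theta$ is the retention rate if children attended Head Start but kept the attention levels they would have had without it. The natural effects are
$$\mathrm{NDE}=\theta-E\{Y(0,Z(0))\},\qquad \mathrm{NIE}=E\{Y(1,Z(1))\}-\theta .$$
Under randomization the two other means are estimated at rate $J^{-1/2}$ by the group averages, so the difficulty lies in $\theta$.

### 2·3 Unit-Level and Site-Level Covariates

Let $X$ contain a child's pretreatment covariates. Let $L$ contain the post-treatment covariates under the experimental condition, such as health after attending Head Start. They are observed when $A=1$, and $L$ may be empty. Let $U$ collect the unobserved features of the site. Its dimension is unrestricted.

The target population is $\{X\in\mathcal X_0\}$ for a known set $\mathcal X_0$ of positive probability, which may include everyone. I absorb the indicator of this set into $Y$. Dividing by $pr(X\in\mathcal X_0)$ then gives the effects in the target population.

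## 3. Existing Approaches to Site-Level Confounding

### 3·1 Weighting with Estimated Site Effects: the Standard Approach

The following assumptions describe a multi-site trial with a random-intercept model for the mediator.

Assumption 1 (Randomization). Assignments are independent Bernoulli variables with known probability $\rho\in(0,1)$. They are independent of $U$, the covariates, and all potential variables.

Assumption 2 (Random site effects). Sites are independent and identically distributed. Given $U$, so are the children in a site. The covariates $X$ are independent of $U$.

Assumption 3 (No confounding given the site). $Y(1,z)\amalg Z(a)\mid X,L,U$ for all $a$ and $z$, and $Z(0)\amalg L\mid X,U$.

These are Hong's (2010) Assumptions 4\*, 7\*, and 9 with the unobserved $U$ added to the pretreatment covariates.

Assumption 4 (Logistic mediator model). For a real site intercept $\alpha=\alpha(U)$,
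$$pr\{Z(0)=1\mid X,U\}=\Lambda\{\alpha+\eta_0(X)\},\qquad pr\{Z(1)=1\mid X,L,U\}=\Lambda\{\alpha+\eta_1(X,L)\}.$$

Assumption 5 (Regular, continuous scores).

(a) The scores $\eta_0$ and $\eta_1$ are linear in an unknown bounded vector $\gamma$ of fixed dimension, with bounded regressors. The likelihood conditional on the site's mediator total has information for $\gamma$ with smallest eigenvalue at least $c$.

(b) The score $\eta_0(X)$ ranges over a compact interval. For a fixed $s$, each subinterval of length $h$ has probability at least $ch^s$. The score has density at least $c$ on an interval of length at least $c$ that contains $\eta_0(\mathcal X_0)$.

If the density is bounded below on its whole range, $\mathcal X_0$ can include everyone. Otherwise the target population omits extreme scores. Nothing further is assumed about how $L$ and $Y$ depend on $X$ and $U$, or about interactions among treatment, mediator, covariates, and site in the outcome.

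Write $q_0$ and $q_1$ for the two mediator distributions in Assumption 4. Hong's identity, applied given the site, reads
$$\theta=E(W^*Y\mid A=1),\qquad W^*=\frac{q_0(Z\mid X,U)}{q_1(Z\mid X,L,U)} .\tag{1}$$
Indeed, by Assumptions 1 and 3, both sides equal $E\big[\sum_z q_0(z\mid X,U)E\{Y(1,z)\mid X,L,U\}\big]$.

The weight $W^*$ is unobserved. Qin and Hong (2017) estimate it from multilevel logistic regressions fitted within each treatment group. With $m$ fixed, the errors in fitted site intercepts do not vanish, and they enter the weight nonlinearly. This is an incidental parameter problem (Neyman & Scott, 1948). Replacing $W^*$ by its posterior mean does not in general solve it, because $Y$ also depends on $U$.

### 3·2 Alternative Methods

Linear fixed-effects methods remove upper-level confounding through an additive outcome model (Talloen et al., 2016). De Chaisemartin and Deeb (2024) identify indirect effects from small sites under monotonicity, assuming that sites' effects on the mediator are unrelated to their other effects. Arkhangelsky and Imbens (2019) adjust treatment effects for group-level confounding through sufficient statistics. Linden (2026) reviews the current ratio-of-mediator-probability methods.

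The closest technical work concerns panel data. Davezies, D'Haultfœuille, and Laage (2021) use the fact that products of logistic responses estimate rational functions of the exponentiated intercept. They show that average effects are generally only partially identified when intercepts and covariates are arbitrarily dependent. Bonhomme (2012) and Beyhum, Dhaene, Pakel, and Weidner (2026) treat such problems through the operator that maps latent effects to observed responses. Chamberlain (2010) shows that the logistic link is special for estimating slopes. The idea of replacing an unobserved weight by a conditionally unbiased one appears in McCaffrey, Lockwood, and Setodji (2013), for covariates measured with error. I use these ideas. To my knowledge, this literature contains neither the site-size threshold nor the minimax rates below.

## 4. Weighting by the Mediator Values of Site-Mates

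### 4·1 Statistical Adjustment for a Common Site Intercept

Let $\delta=\eta_1(X,L)-\eta_0(X)$, $u=e^\alpha$, $V=e^{\eta_0(X)}$, and $p_u(v)=uv/(1+uv)$. Since $q_1(z)$ is proportional to $e^{\delta z}q_0(z)$,
$$W^*=e^{-\delta Z}\{1+(e^{\delta}-1)\,p_u(V)\}.\tag{2}$$
The site enters (2) only through $p_u(V)$, and it enters linearly. An unbiased estimate of this probability from the child's site-mates would therefore suffice, even a noisy one. The obstacle is that no site-mate has the same score.

Label the experimental child 0 and take control site-mates $1,\dots,k$, where $k=\min(m-1,3)$. For a function $f$, define the divided differences
$$f[v_1]=f(v_1),\qquad f[v_1,v_2]=\frac{f(v_1)-f(v_2)}{v_1-v_2},\qquad f[v_1,v_2,v_3]=\frac{f[v_1,v_2]-f[v_2,v_3]}{v_1-v_3}.$$
Direct calculation gives
$$p_u[v_1,v_2]=\frac{u}{(1+uv_1)(1+uv_2)},\qquad p_u[v_1,v_2,v_3]=\frac{-u^2}{(1+uv_1)(1+uv_2)(1+uv_3)} .$$
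Let $\partial f=(f[V_1],\dots,f[V_1,\dots,V_k])'$, and let $\xi$ consist of the first $k$ entries of
$$\Big(Z_1,\quad \frac{Z_1(1-Z_2)}{V_1},\quad -\frac{Z_1Z_2(1-Z_3)}{V_1V_2}\Big)' .$$
Then
$$E(\xi\mid U,X_1,\dots,X_k)=\partial p_u .\tag{3}$$

The vector $\xi$ stays bounded however close the scores are. One site-mate thus measures the level of the curve $p_u$, two measure its slope, and three measure its curvature. In mean square, these measurements control a function's Sobolev norms of order $0$, $1/2$, and $1$; the last fact underlies an identity of Melnikov and Verdera (1995). The value of a function at one point is controlled only when the order exceeds $1/2$. This is why three site-mates are needed for the parametric rate.

To construct the weight, let $\mathbf b(v)$ be a column vector listing a basis of the polynomials of degree at most $D$. Let $\mathbf B$ be the $(D+1)\times k$ matrix with columns $\mathbf b[V_1],\dots,\mathbf b[V_1,\dots,V_k]$. Evaluate all scores at the conditional maximum likelihood estimate $\hat\gamma$ (Andersen, 1970). Let $\hat\Gamma$ be the average of $\mathbf B\mathbf B'$ over sites and over ordered $k$-tuples of distinct children within a site, regardless of treatment. Define
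$$\hat p(v)=\mathbf b(v)'\hat\Gamma^{-1}\mathbf B\,\xi,\qquad \hat W=e^{-\delta Z_0}\{1+(e^\delta-1)\hat p(V_0)\},\tag{4}$$
where $\delta$ is that of child 0. The estimator $\hat\theta$ is the average of $T\hat WY_0$ over sites and over ordered $(k+1)$-tuples of distinct children, with
$$T=A_0(1-A_1)\cdots(1-A_k)/\{\rho(1-\rho)^k\}.$$
Combining $\hat\theta$ with the two group averages gives estimators of the natural effects. Put
$$r_J=\begin{cases}(\log J/J)^{1/2},&m=2,\\ (\log\log J/J)^{1/2},&m=3,\\ J^{-1/2},&m\ge4.\end{cases}$$

THEOREM 1. Suppose Assumptions 1–5 hold, and let $D=\lceil C_0\log J\rceil$ with $C_0$ sufficiently large. The estimators of $\theta$, NDE, and NIE have error $O_P(r_J)$, uniformly over all distributions that satisfy the assumptions with given constants. The Wald intervals of Section 4·3 have asymptotically nominal coverage, provided that the variance of the corresponding site-level influence value stays bounded away from zero.

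Appendix 1 contains the proof. No method improves on these rates, whether or not it uses weights.

THEOREM 2. Let $L$ be empty and $\alpha$ standard normal. Fix any $\gamma$ and covariate distribution satisfying Assumption 5 for which $\eta_0(X)$ and $\eta_1(X)$ have bounded densities and differ with positive probability on $\mathcal X_0$. Suppose all of these are known. There is $c>0$ such that, for all large $J$, every estimator of $\theta$, NDE, or NIE errs by at least $cr_J$ with probability at least $1/4$ under some distribution that has these components and satisfies Assumptions 1–5.

Appendix 2 contains the proof. The rate for pairs is the familiar one for estimating an analytic function at a point (Ibragimov & Has'minskii, 1983). The gains at three and four children come from the products in (3).

### 4·2 Site-Varying Treatment Effects and the Probit Link

Head Start may raise attention more in some neighborhoods than in others. To allow for this, as Qin and Hong (2017) do, I modify Assumption 4.

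Assumption 4\* (A site intercept for each condition). $L$ is empty, and $pr\{Z(a)=1\mid X,U\}=\Lambda\{\alpha_a(U)+\eta_a(X)\}$ with $|\alpha_1|\le B$. The score $\eta_1(X)$ ranges over $[t_-,t_+]$, and each subinterval of length $h$ has probability at least $ch^s$. The numbers $B>0$ and $t_-<t_+$ are known.

Assumption 5(a) now refers to the likelihood conditional on the mediator total in each treatment group of the site. The weight is no longer linear in a probability. With $u=e^{\alpha_1}$ and $\tilde V=e^{\eta_1(X)}$,
$$W^*=Z\,q_0(1\mid X,U)\{1+1/(u\tilde V)\}+(1-Z)\,q_0(0\mid X,U)(1+u\tilde V).\tag{5}$$

As a function of complex $u$, this weight has poles at $0$ and $\infty$. The response probabilities of experimental site-mates have poles only in $K_1=[-e^{-t_-},-e^{-t_+}]$. The true $u$ lies in $K_0=[e^{-B},e^B]$. Let $\omega$ be the harmonic function on the Riemann sphere minus $K_0\cup K_1$ with boundary values 0 on $K_0$ and 1 on $K_1$. Define $\omega_*=\min\{\omega(0),\omega(\infty)\}$, which lies strictly between 0 and 1. If $F$ is the monic quartic that vanishes at the four endpoints, then $\omega$ is proportional to the real part of $\int F^{-1/2}$, and
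$$\omega_*=\min\Big\{\int_0^{e^{-B}}F^{-1/2},\ \int_{e^B}^\infty F^{-1/2}\Big\}\Big/\int_{-e^{-t_+}}^{e^{-B}}F^{-1/2}.$$

Call a rate *attainable* if some estimator has error of that order in probability, uniformly over the model.

THEOREM 3. Suppose Assumptions 1–3, 4\*, and 5 hold, and fix any $m\ge3$. For each of $\theta$, NDE, and NIE and every $\varepsilon>0$, the rate $J^{-\omega_*/2+\varepsilon}$ is attainable by weighting. The rate $J^{-\omega_*/2-\varepsilon}$ is not attainable, even if $\gamma$ and the covariate distribution are known.

Appendix 3 contains the proof. For example, if scores and intercepts both range over $[-B,B]$, then $K_1=-K_0$. Symmetry gives $\omega_*=1/2$, so the rate is $J^{-1/4+o(1)}$. Exponents of this kind are known in analytic continuation (Trefethen, 2020), and Polyanskiy and Wu (2019) use related complex-analytic arguments for other mixture functionals.

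The choice of link matters even more.

THEOREM 4. Suppose Assumptions 1–3 hold with $L$ empty. Suppose Assumption 4 holds with the normal distribution function $\Phi$ in place of $\Lambda$ and with $\alpha$ uniform on $[-1,1]$. Let the scores be known and bounded, and let them differ with positive probability on $\mathcal X_0$. For every fixed $m$ and every $a>0$, the rate $J^{-a}$ is not attainable for $\theta$, NDE, or NIE.

Appendix 4 contains the proof.

### 4·3 Analytic Procedure

Under Assumptions 1–5, the analysis begins with a conditional logistic regression of the mediator, stratified by site. The fitted control scores give $\hat\Gamma$. The analyst then computes (4) for each experimental child and each ordered set of $k$ control site-mates, and averages $T\hat WY_0$. The choice of polynomial basis does not affect the result, although an orthogonal basis is numerically preferable. The weights do not involve the outcome, so one set serves every outcome in a study. They can be negative.

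Standard errors must reflect the estimation of the weights, as in Bein et al. (2018). Stack the estimating equations for $\gamma$, $\Gamma=E(\mathbf B\mathbf B')$, $\theta$, and the two group means, and compute the sandwich variance with sites as the independent units. The Wald interval is the estimate plus or minus a normal quantile times the resulting standard error. The same calculation applies for every $m\ge2$.

## 5. Conclusion

Under a random-intercept logistic model for the mediator, ratio-of-mediator-probability weighting can adjust for unmeasured site-level confounders without estimating any site effect consistently and without modeling the outcome. The price is a constant factor for sites of four or more. It is a slowly growing, unavoidable factor for sites of two or three.

The results also show what this success depends on. A site-varying treatment effect on the mediator costs a power of $J$, and no fixed increase in site size changes that power. A probit link costs more than any power. These are worst-case statements over outcome distributions, so they describe what can be guaranteed to an analyst who declines to model the outcome.

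Several limitations remain. The site effects must be independent of the measured covariates, which is restrictive when families sort into neighborhoods on those covariates. Unmeasured confounding within a site is not addressed. Theorems 1 and 2 determine rates but not optimal constants, and Theorem 3 determines only the exponent. I have not studied finite-sample performance. Mediators with more than two values, and site sizes that grow with $J$, are natural next cases.

## Appendix 1
## Proof of Theorem 1

Let $I\subset(0,\infty)$ be the range of $V$. Let $I_0\subset I$ be the interval from Assumption 5(b), on the scale of $V$, where the density is bounded below. For a polynomial $P$, put
$$\|P\|_k^2=\sum_{r=1}^kE\,P[V_1,\dots,V_r]^2 .$$
The estimator does not depend on the basis, so choose $\mathbf b$ orthonormal for this norm. Then $E(\mathbf B\mathbf B')$ is the identity, and $|\mathbf b(v)|=\sup\{|P(v)|:\deg P\le D,\ \|P\|_k\le1\}$. Define
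$$\kappa=1+E\{1(X\in\mathcal X_0)|\mathbf b(V)|^2\}.$$

*Step 1: $\kappa\le CJr_J^2$.* For $k=1$, orthonormality gives $\kappa\le D+2$. For the other cases it suffices to prove
$$\max_{I_0}|P|\le C(\log D)^{1/2}\|P\|_2,\qquad \max_{I_0}|P|\le C\|P\|_3 .\tag{6}$$
The first inequality is of a type known from Babuška et al. (1991). One argument gives both.

Let $v^*$ maximize $|P|$ on $I_0$, and let $h=|I_0|/2$. Assume that $[v^*,v^*+h]\subset I_0$; the other case is symmetric. Let $w_0,w_1,\dots$ be independent, with $w_l$ uniform on $H_l=(v^*+h2^{-l-1},v^*+h2^{-l}]$. For every $n$,
$$P(v^*)=P(w_0)+\sum_{l<n}(w_{l+1}-w_l)P[w_l,w_{l+1}]+\{P(v^*)-P(w_n)\}.\tag{7}$$
For $r\le3$, the density of $(w_l,\dots,w_{l+r-1})$ is at most $C2^{rl}$ times that of $(V_1,\dots,V_r)$. By the Cauchy–Schwarz inequality, $E|P(w_0)|\le C\|P\|_1$ and
$$E|P[w_l,w_{l+1}]|\le C2^le_l,\qquad e_l^2=E\{P[V_1,V_2]^2\,1(V_1\in H_l)\}.$$
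The $H_l$ are disjoint, so $\sum e_l^2\le\|P\|_2^2$. The sum in (7) therefore has expected absolute value at most $Cn^{1/2}\|P\|_2$. Markov's polynomial inequality gives $|P'|\le D^2|P(v^*)|/h$ on $I_0$. Hence the last term of (7) is at most $|P(v^*)|/2$ in absolute value when $n=\lceil\log_2(2D^2)\rceil$. This proves the first inequality.

For the second, use
$$P[w_{l+1},w_{l+2}]-P[w_l,w_{l+1}]=(w_{l+2}-w_l)P[w_l,w_{l+1},w_{l+2}].$$
The right side has expected absolute value at most $C2^{-l}2^{3l/2}\|P\|_3$. Summing gives $E|P[w_l,w_{l+1}]|\le C2^{l/2}\|P\|_3$. The $l$th summand of (7) thus has expected absolute value at most $C2^{-l/2}\|P\|_3$. Letting $n\to\infty$ proves (6).

*Step 2: two approximation facts.* By Markov's inequality, $|P|$ exceeds half its maximum over $I$ on a subinterval of length $cD^{-2}$. Assumption 5(b) then gives $\max_I|P|\le CD^s\|P\|_1$. Enlarging $I$ by $D^{-2}$ at each end multiplies this maximum by at most a constant, by Chebyshev's growth bound. Applying Markov's inequality again, $\mathbf b$ and its first four derivatives are bounded by $D^C$ on the enlarged interval. Divided differences are averages of derivatives, so they inherit such bounds.

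Next, let $\bar v$ be the midpoint of $I$. Choose $\varrho<1$ so that the complex disc $|v-\bar v|\le\varrho\bar v$ contains $I$ in its interior. The expansion
$$1-p_u(v)=\frac1{1+u\bar v}\sum_{n\ge0}\Big\{\frac{-u(v-\bar v)}{1+u\bar v}\Big\}^n$$
has ratio at most $\varrho$ in modulus on this disc, for every $u>0$. Let $Q_u=\beta_u'\mathbf b$ be the resulting Taylor polynomial of $p_u$ of degree $D$. For large $C_0$, the function $p_u-Q_u$ and its first two derivatives are bounded by $C/J$ on the disc, uniformly in $u$.

*Step 3: linearization.* A subscript or superscript $g$ indicates that scores are computed with coefficient $g$, where $|g-\gamma|\le J^{-1/3}$. Define
$$a_g=TY_0e^{-\delta^gZ_0},\qquad d_g=a_g(e^{\delta^g}-1),\qquad G_g=\mathbf B_g\mathbf B_g',\qquad N_g=d_g\mathbf B_g\xi_g\mathbf b(V_0^g)' .$$
Let $\mathbb P_J$ average over sites and tuples, and let $\Gamma_g=EG_g$. Then
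$$\hat\theta=\mathbb P_Ja_{\hat\gamma}+\mathrm{tr}\{(\mathbb P_JG_{\hat\gamma})^{-1}\mathbb P_JN_{\hat\gamma}\}.$$
Its population counterpart is $\theta_D(g)=Ea_g+\mathrm{tr}(\Gamma_g^{-1}EN_g)$.

The conditional log-likelihood is free of $U$, is concave, and has bounded derivatives. Assumption 5(a) therefore gives $\hat\gamma-\gamma=\mathbb P_J\iota+O_P(1/J)$, where $\iota$ is a bounded site-level variable with mean zero.

By Step 2, the entries of $M_g=(a_g,G_g,N_g)$ and their first two derivatives in $g$ are bounded by $D^C$. Taylor expansion and Chebyshev's inequality give
$$\mathbb P_JM_{\hat\gamma}=(EM_g)|_{g=\hat\gamma}+(\mathbb P_J-E)M_\gamma+O_P(D^C/J).$$
Expanding the inverse around the identity $\Gamma_\gamma$ yields
$$\hat\theta=\theta_D(\hat\gamma)+(\mathbb P_J-E)\psi+O_P(D^C/J),\qquad \psi=a_\gamma+\mathrm{tr}\,N_\gamma-\mathrm{tr}(G_\gamma\,EN_\gamma).\tag{8}$$

*Step 4: bias.* Compute $\xi$ from the potential control mediators, which are the observed ones when $T\ne0$. By (3) and Step 2,
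$$E(\xi_g\mid U,X_1,\dots,X_k)=\mathbf B_g'\beta_u+e,\qquad |e|\le C(|g-\gamma|+1/J).$$
Since the covariates are independent of $U$, we have $E(\mathbf B_g\mathbf B_g'\mid U)=\Gamma_g$. Hence, for fixed $v$,
$$\big|\mathbf b(v)'\Gamma_g^{-1}E(\mathbf B_g\xi_g\mid U)-Q_u(v)\big|\le\{\mathbf b(v)'\Gamma_g^{-1}\mathbf b(v)\}^{1/2}\sup|e| .$$
At $v=V_0^g$, Step 2 bounds the quantity in braces by $C\{1+|\mathbf b(V_0)|^2\}$.

Child 0 is independent of the site-mates given $U$. The variable $d_g$ is bounded and vanishes unless $X_0\in\mathcal X_0$. By (1) and (2), $\theta=E\{a_\gamma+d_\gamma p_u(V_0)\}$. Finally, $a_g$, $d_g$, and $p_u(V_0^g)$ are Lipschitz in $g$, uniformly in $u$. Together these facts give
$$|\theta_D(g)-\theta|\le C\kappa^{1/2}(|g-\gamma|+1/J).\tag{9}$$

*Step 5: variance.* The vector $\xi$ is bounded, and $E|\mathbf B'\mathbf b(v)|^2=|\mathbf b(v)|^2$. Thus $E(\mathrm{tr}\,N_\gamma)^2\le C\kappa$.

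Let $\beta_u^\circ=E(\mathbf B\xi\mid U)$. Step 4 gives $|\beta_u^\circ-\beta_u|\le C/J$, so $|\mathbf B'\beta_u^\circ|\le|\partial Q_u|+D^C/J\le C$. With tildes denoting an independent copy,
$$\mathrm{tr}(G_\gamma\,EN_\gamma)=\tilde E\big[\tilde d_\gamma\,\{\mathbf B'\mathbf b(\tilde V_0)\}'\,\mathbf B'\beta^\circ_{\tilde u}\big].$$
By Jensen's inequality its second moment is also at most $C\kappa$. Averaging over tuples does not increase a second moment, so $(\mathbb P_J-E)\psi=O_P\{(\kappa/J)^{1/2}\}$. Combining this with (8), (9), and Step 1 proves the rate. Every bound depends only on $m$, $\rho$, $C_0$, and the constants in the assumptions.

*Step 6: intervals.* The first two derivatives of $\theta_D$ are bounded by $D^C$. Hence (8) and (9) give
$$\hat\theta-\theta=(\mathbb P_J-E)\{\psi+\nabla\theta_D(\gamma)'\iota\}+O_P(D^C/J).$$
The within-site average of the expression in braces is the site-level influence value. For NDE and NIE it is combined with the bounded influence value of a group mean. These values are bounded by $D^C$, so Lyapunov's theorem applies when their variance is bounded below.

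The sandwich estimator replaces $\gamma$ and the expectations in these values by estimates. This changes each value by $O_P(D^CJ^{-1/2})$, uniformly over sites. The sample variance of the true values differs from their variance by the same order. The ratio of estimated to true variance therefore tends to one. □

## Appendix 2
## Proof of Theorem 2

The following lemma also serves in Appendices 3 and 4. Let $L$ be empty, and fix the mediator model, the covariate distribution, and the intercept distribution $G$. Suppose that every pattern of mediator values in a site has probability at least $c$ given the covariates and treatments. Label the children $1,\dots,m$. For a pattern $z_2,\dots,z_m$, put
$$\Pi(\alpha)=\prod_{j=2}^mq_{A_j}(z_j\mid X_j,\alpha).$$

LEMMA. Let $\nu_{x,z}$ be a measurable family of signed measures that vanish for $x\notin\mathcal X_0$ and satisfy $|d\nu_{x,z}/dG|\le Mq_1(z\mid x,\alpha)$. Define
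$$\Delta=E\sum_z\int W^*(X_1,z,\alpha)\,d\nu_{X_1,z},\qquad N^2=\sum_{z,z_2,\dots,z_m}E\Big(\int\Pi\,d\nu_{X_1,z}\Big)^2 .$$
There are two distributions with the given components that satisfy Assumptions 1–3 and have the following property. Every estimator of $\theta$ or NDE errs by at least
$$c|\Delta|/(M+J^{1/2}N)$$
with probability at least $1/4$ under one of them. The same holds for NIE with $W^*-1$ in place of $W^*$.

*Proof.* Let $\lambda_0$ be uniform on $m+1$ distinct points of $[-1/4,1/4]$. Since Vandermonde matrices are invertible, there is a signed measure $\lambda$ on these points with $\int t^r\,d\lambda(t)=1(r=1)$ for $r=0,\dots,m$. For $\epsilon$ below a constant, $\lambda_0\pm\epsilon\lambda$ are probability measures.

Let $U=(\alpha,S)$, where $S\sim\lambda_0\pm\epsilon\lambda$ is independent of $\alpha$. Put $\zeta(x,z,\alpha)=(d\nu_{x,z}/dG)/(Mq_1)$, so that $|\zeta|\le1$. Let $Y(0,z)=0$. Let $Y(1,z)$ be Bernoulli with mean $1/2+S\zeta(X,z,\alpha)$, independent of the potential mediators given $(X,U)$. Multiplying by the indicator of $\mathcal X_0$ only discards information, so I ignore it in the likelihood.

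The two values of $\theta$, and of NDE, differ by $2\epsilon\Delta/M$. The two values of $E\{Y(1,Z(1))\}$ differ by the same expression with 1 in place of $W^*$.

The covariates, treatments, and mediators of a site, denoted $\mathcal O$, have the same distribution in both cases. Given $\mathcal O$ and $U$, the outcome likelihood is
$$\prod_{i:A_i=1}\{1/2+(2Y_i-1)S\zeta_i\},\qquad \zeta_i=\zeta(X_i,Z_i,\alpha).$$
It is at least $4^{-m}$, and it is a polynomial in $S$ of degree at most $m$. Integration against $\lambda$ retains only its linear term. The two likelihoods given $\mathcal O$ therefore differ by at most $2\epsilon\sum_iA_i|E(\zeta_i\mid\mathcal O)|$. When $A_1=1$, Bayes' theorem gives
$$|E(\zeta_1\mid\mathcal O)|\le\frac CM\Big|\int\Pi\,d\nu_{X_1,Z_1}\Big| ,$$
with $\Pi$ evaluated at the observed pattern. By symmetry among the children, the chi-square divergence for one site is at most $C\epsilon^2N^2/M^2$.

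Take $\epsilon=cM/(M+J^{1/2}N)$ with $c$ small. The total variation distance for $J$ sites is then at most $1/2$, and Le Cam's two-point argument gives the claim. □

To prove the theorem, first let $m\in\{2,3\}$ and $k=m-1$. In this appendix, put $D=\lfloor(\log J)/10\rfloor$ and
$$h(t)=e^{-t^2}\sum_{n=1}^Dn^{1-k}\cos nt,\qquad H=h(0)=\sum_{n=1}^Dn^{1-k}.$$
Thus $H$ has the same order as $Jr_J^2$. Let $f(t)=\pi^{-1}\mathrm{Im}\,h(t+i\pi)$. Then $|f(t)|\le Ce^{4D}e^{-t^2}$, and the Fourier transform of $f$ is $i\hat h(y)\sinh(\pi y)/\pi$. The logistic density has transform $\pi y/\sinh(\pi y)$. It follows that $\int f=0$ and $\Lambda'*f=h'$, and hence that $\Lambda*f=h$.

For $x\in\mathcal X_0$, let $\nu_{x,0}=0$, and let $\nu_{x,1}$ have Lebesgue density $\mathrm{sign}\{\delta(x)\}f\{-\alpha-\eta_0(x)\}$. Then
$$\int d\nu_{x,1}=0,\qquad \int\Lambda(\alpha+t)\,d\nu_{x,1}=\mathrm{sign}\{\delta(x)\}\,h\{t-\eta_0(x)\}.\tag{10}$$
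The normal density times $q_1$ is at least $c\exp(-\alpha^2/2-|\alpha|)$, so we may take $M=Ce^{4D}\le CJ^{2/5}$. By (2) and (10),
$$\Delta=H\,E\{1(X\in\mathcal X_0)|1-e^{-\delta}|\}\ge cH .$$
This value is unchanged if $W^*-1$ replaces $W^*$.

To bound $N$, write $t_j=\eta_{A_j}(X_j)$ and $\Lambda_j=\Lambda(\alpha+t_j)$. For $k=1$, $\Pi$ is $\Lambda_2$ or $1-\Lambda_2$. For $k=2$, $\Pi$ is a combination, with coefficients in $\{0,\pm1\}$, of $1$, $\Lambda_2$, $\Lambda_3$, and
$$\Lambda_2(1-\Lambda_3)=(\Lambda_2-\Lambda_3)/(1-e^{t_3-t_2}).$$
The $t_j$ are bounded, have bounded densities, and are independent of each other and of $X_1$. By (10) and Plancherel's theorem,
$$N^2\le C\int h^2+C\,1(k=2)\iint h[t,t']^2\,dt\,dt'\le C\int(1+|y|)^{k-1}|\hat h(y)|^2\,dy .$$
Now $\hat h=\sum n^{1-k}g_n$, where $g_n(y)=\tfrac{\sqrt\pi}{2}\{e^{-(y-n)^2/4}+e^{-(y+n)^2/4}\}$ and $\sum_ng_n\le C$. The Cauchy–Schwarz inequality gives $|\hat h|^2\le C\sum n^{2-2k}g_n$. Therefore
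$$N^2\le C\sum_{n\le D} n^{2-2k}n^{k-1}=CH .$$
The lemma gives an error of at least $cH/\{J^{2/5}+(JH)^{1/2}\}\ge cr_J$.

For $m\ge4$, use the same construction with $D=1$. Then $\Delta>0$, $M$, and $N$ do not depend on $J$, and the lemma gives $cJ^{-1/2}$. □

## Appendix 3
## Proof of Theorem 3

I use two groups of classical facts. The first concerns polynomials (Trefethen, 2013). For a compact interval, let $\mathcal E_\tau$ be the ellipse with foci at its endpoints whose semi-axes sum to $e^\tau$ times its half-length.

- A polynomial of degree $d$ bounded by 1 on the interval is bounded by $e^{\tau d}$ on $\mathcal E_\tau$.
- Interpolation at $d+1$ Chebyshev points has norm at most $C\log d$ for the maximum norm on the interval.
- For a function analytic and bounded by $C$ on and inside $\mathcal E_{\tau_0}$, the interpolation error on and inside $\mathcal E_{\tau_0/2}$ is $O(e^{-\tau_0d/2})$.

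The second concerns condensers (Saff & Totik, 1997, Chapter VIII). There are probability measures $\sigma_0$ on $K_0$ and $\sigma_1$ on $K_1$, and constants $c_1>0$ and $c_2$, such that
$$c_1\omega(u)=c_2+\int\log|u-t|\,d\sigma_0(t)-\int\log|u-t|\,d\sigma_1(t).$$
Let $n=\lceil(\log J)/(2c_1)\rceil$. Let $r$ be the real rational function with $n$ zeros at equally spaced quantiles of $\sigma_0$, $n$ poles at those of $\sigma_1$, and $r(\infty)=e^{nc_2}$. The discretized measures converge weakly, so
$$|r(u)|=J^{\omega(u)/2+o(1)}\tag{11}$$
uniformly on compact subsets of the sphere minus $K_0\cup K_1$. The maximum principle, applied on contours close to $K_0$, gives $\max_{K_0}|r|\le J^{o(1)}$.

Below, $\varepsilon>0$ is arbitrarily small, and constant multiples of it are relabeled at the end.

*Upper bound.* Define
$$R_-(u)=\{1-r(u)/r(0)\}/u,\qquad R_+(u)=u\{1-r(u)/r(\infty)\}.$$
Both are analytic on the sphere minus $K_1$. By (11), $|R_\pm(u)-u^{\pm1}|\le J^{-\omega_*/2+o(1)}$ on $K_0$.

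Let $\mathcal E_\tau$ be a thin ellipse around $[e^{t_-},e^{t_+}]$, inside the corresponding disc of Appendix 1, Step 2. On it, $|R_\pm(-1/v)|\le J^{(1-\omega_*)/2+o(1)}$. The maximum principle gives the same bound for $|R_\pm(0)|$. Apply Cauchy's exterior formula to $v\mapsto R_\pm(-1/v)$ at the point $-1/u$. Since $1/(v+1/u)=p_u(v)/v$,
$$R_\pm(u)=R_\pm(0)-\frac1{2\pi i}\oint_{\mathcal E_\tau}R_\pm(-1/v)\,p_u(v)\,\frac{dv}v .\tag{12}$$

In (12), replace $p_u$ by the polynomial $\hat p$ of (4), formed with $k=1$ from one experimental site-mate and the scores $\tilde V$. This gives estimates of $u$ and $1/u$. Estimate $q_0(1\mid X_0,U)$ by (4) with $k=1$ from one control site-mate. Insert these estimates in (5), multiply by $Y_0A_0(1-A_1)A_2/\{\rho^2(1-\rho)\}$, and average over sites and ordered triples.

For small $\tau$, the orthonormal basis is bounded on $\mathcal E_\tau$ by $D^Ce^{\tau D}\le J^{\varepsilon}$. First suppose that $\gamma$ and the two matrices $\Gamma$ take their true values. The weight is then bounded by $M_J=J^{(1-\omega_*)/2+2\varepsilon}$, so the sampling error is $O_P(M_JJ^{-1/2})$. The two site-mates are independent given $U$. By Steps 2 and 4 of Appendix 1 and by (12), the mean of the weight given $U$ and child 0 differs from $W^*$ by at most $CM_J/J+J^{-\omega_*/2+o(1)}$.

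Estimating $\gamma$ and the matrices changes every weight by $O_P(D^CM_JJ^{-1/2})$, uniformly over tuples. The total error is thus $O_P(J^{-\omega_*/2+3\varepsilon})$.

*Lower bound.* Set $\alpha_0=0$. Each $\Pi$ is then a rational function of $u$ with poles in $K_1$. These functions are uniformly bounded outside any neighborhood of $K_1$. Fix $u_1\in K_1$ and an ellipse $\mathcal E_{\tau_0}$ around $K_0$ in the open right half-plane. For $\tau\le\tau_0/2$, define
$$\ell(f)=\frac1{2\pi i}\oint_{\mathcal E_\tau}\frac{f(u)\,du}{r(u)(u-u_1)^2}.$$
Move the contour across the sphere to a small loop around $K_1$ on which $\omega\ge1-\varepsilon$. For $f=\Pi$ or $f=1$, no residue is crossed. For $f=1/u$ and $f=u$, one residue is crossed, at $0$ and $\infty$ respectively. By (11),
$$|\ell(\Pi)|+|\ell(1)|\le CJ^{-1/2+\varepsilon},\qquad|\ell(1/u)|=J^{-\omega(0)/2+o(1)},\qquad|\ell(u)|=J^{-\omega(\infty)/2+o(1)}.\tag{13}$$

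Define a real signed measure $\nu$ on the Chebyshev points of $K_0$ by letting $\int f\,d\nu$ be $\ell$ applied to the interpolant of $f$ of degree $d=\lceil2(\log J)/\tau_0\rceil$. For large $J$, $|r|\ge1$ on $\mathcal E_\tau$. For the functions in (13), the interpolation error there is $O(1/J)$, so (13) also holds with $\nu$ in place of $\ell$. The total variation satisfies $\|\nu\|\le Ce^{\tau d}\log d\le J^\varepsilon$ when $\tau$ is small.

Let $u$ have distribution $G=|\nu|/\|\nu\|$. The intercepts are bounded, so the pattern probabilities and the conditional information are bounded below uniformly in $J$. Let $z^*=1$ if $\omega_*=\omega(0)$, and $z^*=0$ otherwise. For $x\in\mathcal X_0$, put $\nu_{x,z^*}=\nu$ and $\nu_{x,1-z^*}=0$. By (5) and (13),
$$M\le CJ^\varepsilon,\qquad J^{1/2}N\le CJ^\varepsilon,\qquad|\Delta|=J^{-\omega_*/2+o(1)}.$$
The last relation also holds with $W^*-1$ in place of $W^*$. The lemma gives an error of at least $J^{-\omega_*/2-2\varepsilon}$ for all large $J$. □

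## Appendix 4
## Proof of Theorem 4

First, if $\delta(x)\ne0$, then $W^*(x,0,\cdot)$ and $W^*(x,1,\cdot)$ cannot both extend to entire functions of $\alpha$. Indeed, with $t=\alpha+\eta_0(x)$, these functions are
$$\Phi(-t)/\Phi(-t-\delta)\qquad\text{and}\qquad\Phi(t)/\Phi(t+\delta).$$
If both were entire, the complex zeros of $\Phi$ would be invariant under shifts by $\pm\delta$. Such zeros exist. Otherwise Hadamard's theorem would make $\Phi$, which is entire of order two, the exponential of a polynomial of degree at most two, and no distribution function has that form. But $\Phi$ tends to 1 toward the right along every horizontal line, which contradicts the invariance.

Let $G$ be uniform on $[-1,1]$. Let $e_n(x,z,\cdot)$ be the residual of $W^*(x,z,\cdot)$ after projection in $L^2(G)$ onto polynomials of degree at most $n$. Put $d\nu_{x,z}=1(x\in\mathcal X_0)e_n\,dG$ in the lemma. Then
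$$\Delta=\Delta_n=E\Big\{1(X\in\mathcal X_0)\sum_z\|e_n(X,z,\cdot)\|_{L^2(G)}^2\Big\}.$$
Because $e_n$ is orthogonal to constants, the value is the same for $W^*-1$. Both $W^*$ and $1/q_1$ are bounded. The maximum of a polynomial of degree $n$ on $[-1,1]$ is at most $n+1$ times its $L^2(G)$ norm. We may therefore take $M=Cn$.

The functions $\Pi$ are entire and uniformly bounded on every disc. For each $R>1$, their Taylor polynomials of degree $n$ approximate them on $[-1,1]$ within $C_RR^{-n}$. Hence $N\le C_RR^{-n}$.

Suppose that $\Delta_n^{1/n}\to0$. By Markov's inequality and the Borel–Cantelli lemma, $\|e_n(x,z,\cdot)\|^{1/n}\to0$ for almost every $x\in\mathcal X_0$ and both $z$. The Legendre series of $W^*(x,z,\cdot)$ would then converge uniformly on every disc, contradicting the first paragraph. So there is $\varrho\in(0,1)$ with $\Delta_n\ge\varrho^n$ for infinitely many $n$.

For those $n$, take $J=\lceil R^{2n}\rceil$. The lemma gives an error of at least $c_R\varrho^n/n$. Choose $R$ with $R^{2a}\varrho>1$. The ratio of this error to $J^{-a}$ then tends to infinity along the sequence, so $J^{-a}$ is not attainable. □
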